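# The Cost of Announcing the Schedule in State-Adaptive Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching is studied over a block-fading broadcast channel with $K$ receivers, i.i.d. link states, coherence time $T$, and at least $K$ files. The transmitter knows all current states, but each receiver knows only its own. For on–off links and the Maddah-Ali–Niesen placement, the best rate over all delivery schemes is determined in the limit where $T$ and the caching parameter grow linearly in $K$. In this limit no other placement, coded or not, gains more than a factor $3/2$. For any fixed finite-alphabet channel, with arbitrary placement, distinct demands and a fixed positive cache size per file, state adaptation becomes useless when $T/K\to0$ and keeps its whole gain when $T/K\to\infty$. For Rayleigh fading and the Maddah-Ali–Niesen placement, the limiting rate per served receiver is found to within 3 nats.

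## I. Introduction

In coded caching [1], one transmission serves $t+1$ receivers, where $t$ is the number of caches that hold each bit. Over a fading channel it pays to choose these receivers according to the channel state. The state-adaptive scheme of Saeedi Bidokhti, Wigger, Yener and El Gamal [2] serves the $t+1$ strongest receivers in each coherence block. Ghorbel et al. [3] study a related selection rule. Both works give every receiver the states of all links. The feedback needed by multi-antenna coded caching is treated in [4], and fading unknown to the transmitter in [5].

Pilots and feedback provide less than [2], [3] assume. They inform the transmitter about all links, but each receiver only about its own. The difference matters, because a receiver that does not know who else is served cannot tell which cached bits to cancel. We ask how much of the rate in [2] survives when all such knowledge must travel over the channel. This is a question about protocol information in the sense of Gallager [6]. Without caches the overhead can be very small: Song, Attiah and Yu [8], building on [7], send independent uniform messages to a random set of active users with $O(1)$ extra bits in total.

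With caches the overhead can grow linearly in $K$. Suppose each link is on with probability $p$, and then carries $C$ nats per use. Let $(t+1)/K\to\gamma$ and $TC/K\to\theta$. The scheme of [2] delivers $C\min\{\gamma,p\}$ nats per use to each receiver, and a scheme that ignores the state delivers $C\gamma p$. We prove that with local state knowledge and the placement of [1], [2], the optimum is

$$C\max_q\ \gamma q\,\big(1-J_\gamma(q)/\theta\big).$$

Here $q$ is the fraction of scheduled receivers that are on, and $J_\gamma(q)$ is the mutual information between being scheduled and being on.

The scheme that attains this value is simple, and the converse is our main contribution. Counting header bits does not suffice, since a code may describe its schedule in later blocks, mix it with the data, or have no schedule at all. We instead compare all receivers with one virtual receiver that is constructed backwards in time.

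We then compare with two baselines on general finite-alphabet channels and find that the transition occurs at $T$ of order $K$, whatever the placement. A similar loss of value of transmitter state information is known for multicast with additive interference [9]. Finally, for Rayleigh fading with the placement of [1] and the same linear scaling, the effective SNR gain from scheduling is of order $1+\min\{T/t,\ln(K/t)\}$.

## II. Problem Definition

Logarithms are natural. We write $x^+=\max\{x,0\}$, $H_{\rm b}$ for binary entropy, and $\mathrm{kl}(q\|p)$ for binary divergence.

Transmission lasts $B$ blocks of $T$ channel uses, and $n=BT$. The state in block $b$ is $\mathbf S_b=(S_{1,b},\dots,S_{K,b})$, with entries i.i.d. over receivers and blocks. The input $X_b\in\mathcal X^T$ reaches receiver $k$ through $T$ uses of a memoryless channel $p(y|x,S_{k,b})$, with output $Y_{k,b}$. The receiver observes only

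$$Z_{k,b}=(S_{k,b},Y_{k,b}).$$

In the *on–off channel*, $S_{k,b}=1$ with probability $p\in(0,1)$, in which case $Y_{k,b}=X_b$. Otherwise $S_{k,b}=0$ and the block is erased. For this channel we put $C=\ln|\mathcal X|>0$.

The library $W=(W_1,\dots,W_D)$ consists of $D\ge K$ independent uniform files of $nR$ nats. Receiver $k$ caches a function $V_k$ of $W$ of at most $nmD$ nats. The demands $\mathbf d$ are then revealed to all terminals. The transmitter sends $X_b=f_b(\mathbf d,W,\mathbf S^b)$, and receiver $k$ estimates $W_{d_k}$ from $(\mathbf d,V_k,Z_k^B)$.

**Definition 1.** For fixed $K,T,D$, a pair $(R,m)$ is achievable if there are codes whose error probability vanishes as $B\to\infty$ for every $\mathbf d$ with distinct entries. The supremum of the achievable $R$ is $R^*(m)$.

Requiring only distinct demands strengthens the upper bounds. The scheme of Section III serves all demands.

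The *placement with parameter $t$* [1] splits each file into equal subfiles $W_{d,\mathcal T}$, one for each set $\mathcal T$ of $t$ receivers, and stores $W_{d,\mathcal T}$ at the receivers in $\mathcal T$. Thus $m=tR/K$. Let $r_t$ be the supremum of the delivered rate $r=R-m$ over **all** delivery schemes for this placement. Throughout, $\ell=t+1$.

## III. List-Scheduled Coded Caching

The scheme combines the ergodic coded caching of [2] with a random codebook of schedules, as in [7], [8].

Suppose that certain link states, of total probability $p$, are declared *on*. Suppose also that there are length-$T$ inner codes of rate $C-o(1)$ whose maximal error probability is at most $\epsilon=o(1)$ in every on state. For the on–off channel this is trivial.

Let $K\to\infty$ with $\ell/K\to\gamma\in(0,1)$ and $TC/K\to\theta\in(0,\infty)$. For $p\le q\le\min\{1,p/\gamma\}$, define

$$J_\gamma(q)=\gamma\,\mathrm{kl}(q\|p)+(1-\gamma)\,\mathrm{kl}\Big(\frac{p-\gamma q}{1-\gamma}\Big\|p\Big),\qquad F(\gamma,\theta)=\max_q\ \gamma q\Big(1-\frac{J_\gamma(q)}\theta\Big).\tag{1}$$

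The function $F$ is continuous. Fix $q$ below its upper limit and $\delta>0$ such that $J_\gamma(q)+\delta<\theta$. Put $N=\lceil e^{K(J_\gamma(q)+\delta)}\rceil$. An inner codeword can then carry an index in $\{1,\dots,N\}$ together with a symbol from an alphabet $\mathcal U$, where $\ln|\mathcal U|=TC-\ln N-o(K)$.

*Placement Phase:* Use the placement with parameter $t$.

*Delivery Phase:* For each set $\mathcal A$ of $\ell$ receivers, form $\bigoplus_{k\in\mathcal A}W_{d_k,\mathcal A\setminus\{k\}}$. Encode it into $(c_{\mathcal A,1},\dots,c_{\mathcal A,B})$ using an independent random codebook with i.i.d. uniform entries in $\mathcal U$.

Each block has a public list of $N$ independent uniform $\ell$-sets. The transmitter selects the first listed set $\mathcal A_b$ with the largest number of on receivers. It sends the position of this set in the list, together with $c_{\mathcal A_b,b}$.

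For each $\mathcal A\ni k$, receiver $k$ lets $\hat c_{\mathcal A,b}$ be the decoded symbol if it is on and the decoded position points to $\mathcal A$. Otherwise $\hat c_{\mathcal A,b}$ is an erasure. It decodes each XOR from these symbols and cancels the cached subfiles.

*Performance Analysis:* Over the random ensemble, $c_{\mathcal A,b}\to\hat c_{\mathcal A,b}$ is a memoryless channel whose law is the same for all pairs $k\in\mathcal A$. By Fano's inequality its mutual information is at least

$$\mathbb P[\hat c=c]\ln|\mathcal U|-\mathbb P[\hat c\text{ is not erased}]\ln2 .$$

Let $\alpha$ be the probability that $k$ is on and belongs to $\mathcal A_b$. Summing over $\mathcal A\ni k$ and applying the channel coding theorem gives

$$Tr_t\ge(\alpha-\epsilon)\ln|\mathcal U|-\ln2 .$$

As there are finitely many demand vectors, the lists and codebooks can be fixed.

With probability tending to one, the number $K'$ of on receivers is within $K^{2/3}$ of $pK$. By Stirling's formula, a uniform $\ell$-set then contains exactly $j=\lceil q\ell\rceil$ of them with probability

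$$\binom{K'}j\binom{K-K'}{\ell-j}\Big/\binom K\ell=e^{-K(J_\gamma(q)+o(1))}.$$

The list contains such a set with probability tending to one, so $\alpha\ge\gamma q-o(1)$. Letting $\delta\to0$ and optimizing over $q$ yields

$$\liminf r_t\ge CF(\gamma,\theta).\tag{2}$$

## IV. A Converse for On–Off Channels

### A. Preliminaries

Fix distinct demands. The first lemma is a mutual-information form of the bound for uncoded placement in [10], [11].

**Lemma 1.** Under the placement with parameter $t$, every random variable $G$ satisfies
$$\sum_kI(W_{d_k};G|V_k)\le\ell\,I(W;G).$$

*Proof.* List the subfiles $W_{d_k,\mathcal T}$ with $k\notin\mathcal T$, over all $k$, as $A_1,A_2,\dots$. Let $A_0$ be the rest of the library. Let $\mathcal I_k$ index the listed subfiles that receiver $k$ caches or demands. By independence of the subfiles,

$$I(W_{d_k};G|V_k)\le I(A_{\mathcal I_k};G|A_0)\le\sum_{i\in\mathcal I_k}I(A_i;G|A_0,\dots,A_{i-1}).$$

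Each $i$ lies in exactly $\ell$ of the sets $\mathcal I_k$. Sum over $k$ and use the chain rule. ∎

Below, $\mathbb P(A|E)$ denotes a conditional probability mass function evaluated at the realized values.

**Lemma 2.**

(a) If $Q$ is a probability mass function determined by $E$, then $\mathbb E\big[\ln\frac{Q(A)}{\mathbb P(A|E)}\big]^+\le1/e$. The same holds for densities.

(b) Let $A$ take finitely many values, and let $\sigma\in\{1,\dots,L\}$ depend arbitrarily on $(A,E,O_1,\dots,O_L)$. Put $i_s=\ln\frac{\mathbb P(A|E,O_s)}{\mathbb P(A|E)}$. Then
$$\big|I(A;\sigma,O_\sigma|E)-\mathbb E[i_\sigma]\big|\le L/e.$$

*Proof.* For (a), use $(\ln y)^+\le y/e$ and note that the ratio has mean at most one. For (b), Bayes' rule shows that the difference equals $\sum_s\mathbb E[\alpha_s\ln\alpha_s-\beta_s\ln\beta_s]$, where $\alpha_s=\mathbb P[\sigma=s|A,E,O_s]$ and $\beta_s=\mathbb P[\sigma=s|E,O_s]$. Now use $-1/e\le y\ln y\le0$ on $[0,1]$. ∎

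Let $G_1,\dots,G_B$ be the observations of a virtual receiver, and put $E_{k,b}=(V_k,Z_k^{b-1},G_{b+1}^B)$. Exchanging one block at a time, as in the Csiszár sum identity [12], gives

$$\begin{aligned}\Delta_k&:=I(W_{d_k};Z_k^B|V_k)-I(W_{d_k};G^B|V_k)=\sum_b\Delta_{k,b},\\ \Delta_{k,b}&:=I(W_{d_k};Z_{k,b}|E_{k,b})-I(W_{d_k};G_b|E_{k,b}).\end{aligned}\tag{3}$$

For the placement with parameter $t$, Fano's inequality and Lemma 1 give

$$Knr-o(n)\le\sum_kI(W_{d_k};Z_k^B|V_k)\le\sum_k\Delta_k+\ell\,I(W;G^B).\tag{4}$$

We will also use

$$I(\mathbf S^B;G^B|W)\ge\sum_bI(\mathbf S_b;G_b^B|W,\mathbf S^{b-1}).\tag{5}$$

### B. The Virtual Receiver

In this subsection the channel is on–off and the placement is arbitrary. Fix $1\le\ell\le K-1$, and put $\gamma=\ell/K$ and $\theta=TC/K$.

We construct $G_B,G_{B-1},\dots,G_1$ in this order. Once $G_{b+1}^B$ is defined, put

$$\mathcal H_b=(W,\mathbf S^{b-1},G_{b+1}^B),\qquad\mathcal F_b=(\mathcal H_b,X_b),\qquad\pi_{k,b}=\mathbb P[S_{k,b}=1|\mathcal F_b].$$

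Let $\mu_b$ be the $\ell$-th largest of $\pi_{1,b},\dots,\pi_{K,b}$. The sum of the $\ell$ largest is

$$\Sigma_b=\ell\mu_b+\sum_k(\pi_{k,b}-\mu_b)^+\in[0,\ell].$$

Draw a fresh uniform variable $U_b$ on $[0,1]$ and set $\xi_b=\mathbf 1\{U_b\le\mu_b\}$. Let $G_b=X_b$ if $\xi_b=1$, and let $G_b$ be an erasure otherwise.

Because the encoder is causal, $\mathcal H_b$ determines $(W_{d_k},E_{k,b})$, and $(\mathcal H_b,\mathbf S_b)$ determines $X_b$. Define

$$u_b=TC+\ln\mathbb P(X_b|\mathcal H_b),\qquad v_b=\ln\frac{\mathbb P(\mathbf S_b|\mathcal H_b)}{\mathbb P(\mathbf S_b)}.$$

Informally, $u_b$ is the room left for data in block $b$, and $v_b$ is what later blocks reveal about $\mathbf S_b$.

*Step 1: The advantage of the real receivers.* The variable

$$a=\ln\frac{\mathbb P(X_b|W_{d_k},E_{k,b})}{\mathbb P(X_b|E_{k,b})}$$

is determined by $\mathcal F_b$. Apply Lemma 2(b) to both terms of $\Delta_{k,b}$, with $O_1$ constant and $O_2=X_b$. This gives

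$$\Delta_{k,b}\le\mathbb E[(S_{k,b}-\xi_b)a]+4/e=\mathbb E[(\pi_{k,b}-\mu_b)a]+4/e.$$

For $\pi,\mu\in[0,1]$ and all real $a,u$,

$$(\pi-\mu)a\le(\pi-\mu)^+u+(a-u)^++(-a)^+.\tag{6}$$

Lemma 2(a) gives $\mathbb E(-a)^+\le1/e$. It also gives $\mathbb E(a-u_b)^+\le2/e$, because

$$a-u_b=\ln\frac{\mathbb P(X_b|W_{d_k},E_{k,b})}{\mathbb P(X_b|\mathcal H_b)}+\ln\frac{|\mathcal X|^{-T}}{\mathbb P(X_b|E_{k,b})}.$$

Therefore

$$\Delta_{k,b}\le\mathbb E[(\pi_{k,b}-\mu_b)^+u_b]+7/e.\tag{7}$$

*Step 2: The information of the virtual receiver.* We have

$$H(G_b)\le\ln2+TC\,\mathbb E\mu_b,\qquad H(G_b|\mathcal H_b,\mathbf S_b)\le\ln2 .$$

When $\xi_b=1$, we have $\mathbb P(G_b|\mathcal H_b)\le\mathbb P(X_b|\mathcal H_b)$. Hence $H(G_b|\mathcal H_b)\ge\mathbb E[\mu_b(TC-u_b)]$. Since $\mathbf S_b$ is independent of $(W,\mathbf S^{b-1})$, the $b$-th term in (5) equals

$$\mathbb Ev_b+I(\mathbf S_b;G_b|\mathcal H_b)\ge\mathbb Ev_b+\mathbb E[\mu_b(TC-u_b)]-\ln2 .$$

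From $I(W;G^B)\le H(G^B)-I(\mathbf S^B;G^B|W)$ we obtain

$$I(W;G^B)\le\sum_b\big(\mathbb E[\mu_bu_b-v_b]+2\ln2\big).\tag{8}$$

*Step 3: Combining the two.* Since $0\le\Sigma_b\le\ell$, we have $-\ell v_b\le-\Sigma_bv_b+\ell(-v_b)^+$. Lemma 2(a) gives $\mathbb E(-v_b)^+\le1/e$. As $8/e+2\ln2<5$, inequalities (7) and (8) yield

$$\sum_k\Delta_k+\ell I(W;G^B)\le\sum_b\big(\mathbb E[\Sigma_b(u_b-v_b)]+5K\big).$$

Because $(\mathcal H_b,\mathbf S_b)$ determines $X_b$,

$$u_b-v_b=TC-\ln\frac{\mathbb P(\mathbf S_b|\mathcal F_b)}{\mathbb P(\mathbf S_b)}.$$

Given $\mathcal F_b$, the mean of the last logarithm is a divergence from a product law. It is therefore at least the sum of the marginal divergences. Since $\mathcal F_b$ determines $\Sigma_b\geq 0$,

$$\mathbb E[\Sigma_b(u_b-v_b)]\le\mathbb E\Big[\Sigma_b\Big(TC-\sum_k\mathrm{kl}(\pi_{k,b}\|p)\Big)\Big].\tag{9}$$

*Step 4: Optimizing the posteriors.* Let $q_1$ be the average of the $\ell$ largest $\pi_{k,b}$, let $q_0$ be the average of the others, and let $\bar\pi=\gamma q_1+(1-\gamma)q_0$. Define $q\ge p$ by

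$$\gamma(q-p)=\min\{\gamma(q_1-p)^+,\ (1-\gamma)(p-q_0)^+\}.$$

Then $q$ lies between $p$ and $q_1$, and $(p-\gamma q)/(1-\gamma)$ lies between $q_0$ and $p$. So $q$ is admissible in (1), and by convexity

$$\frac1K\sum_k\mathrm{kl}(\pi_{k,b}\|p)\ge\gamma\,\mathrm{kl}(q_1\|p)+(1-\gamma)\,\mathrm{kl}(q_0\|p)\ge J_\gamma(q).$$

Also $\Sigma_b/K=\gamma q_1\le\gamma q+|\bar\pi-p|$. The quantity inside the expectation on the right of (9) is thus at most $KTC\,(F(\gamma,\theta)+|\bar\pi-p|)$. This also holds when $J_\gamma(q)>\theta$, as the quantity is then nonpositive.

Finally, $\bar\pi$ is a conditional mean of $\frac1K\sum_kS_{k,b}$, so $\mathbb E|\bar\pi-p|\le1/(2\sqrt K)$. We have shown, for every placement and every encoder, that

$$\frac1{Kn}\Big(\sum_k\Delta_k+\ell I(W;G^B)\Big)\le CF\Big(\frac\ell K,\frac{TC}K\Big)+\frac C{2\sqrt K}+\frac5T.\tag{10}$$

### C. The Optimal Rate

Together, (2), (4) and (10) prove our main result.

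**Theorem 1.** For the on–off channel, all $K$, $T$, $D\ge K$ and $0\le t\le K-2$,

$$r_t\le CF\Big(\frac{t+1}K,\frac{TC}K\Big)+\frac C{2\sqrt K}+\frac5T.$$

If $K\to\infty$ with $t/K\to\gamma\in(0,1)$ and $TC/K\to\theta\in(0,\infty)$, then $r_t\to CF(\gamma,\theta)$.

Since (10) holds for every placement, it can be combined with the argument of Wang, Saeedi Bidokhti and Wigger [13].

**Corollary 1.** For the on–off channel, let $K\to\infty$ with $D\ge K$ and $TC/K\to\theta\in(0,\infty)$. For $\gamma\in(0,1)$, put $R_\gamma=CF(\gamma,\theta)/(1-\gamma)$ and $m=\gamma R_\gamma$. Then

$$R_\gamma\le\liminf R^*(m)\le\limsup R^*(m)\le\tfrac32R_\gamma .$$

Every $m>0$ is of this form.

*Proof.* The lower bound follows from (2) with $t=\lfloor\gamma K\rfloor$. The last claim follows from continuity and $\gamma p\le F\le\gamma$.

For the upper bound, put $j=\lceil1/\gamma\rceil$ and $\ell=\lceil\gamma K\rceil\ge K/j$. Construct $G^B$ as above for each demand vector. Fano's inequality gives $nR\le I(W_{d_k};V_k,G^B)+\Delta_k+o(n)$. By independence of the files,

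$$I(W_{d_k};V_k,G^B)\le I(W_{d_k};V_1,\dots,V_k,G^B|W_{d_1},\dots,W_{d_{k-1}}).$$

Summing over $k\le j$ and using the chain rule,

$$jnR\le I(W;G^B)+\sum_{k\le j}\Delta_k+\sum_{k\le j}I(W_{d_k};V_1,\dots,V_k|W_{d_1},\dots,W_{d_{k-1}})+o(n).$$

Average over all distinct demands and all orderings of the receivers. The $k$-th term of the last sum averages to at most $knmD/(D-k+1)$, because $d_k$ ranges over $D-k+1$ independent files. Divide by $jn$ and apply (10):

$$\limsup R^*(m)\le CF(\gamma,\theta)+\frac{j+1}2m\le\Big(1-\gamma+\frac{1+2\gamma}2\Big)R_\gamma=\frac32R_\gamma.\qquad∎$$

**Remark 1.** For every finite $\theta$ we have $F(\gamma,\theta)<\min\{\gamma,p\}$, so the rate of [2] is not reached. Pinsker's inequality gives $J_\gamma(q)\ge2\gamma(q-p)^2$, and hence $\gamma p\le F\le\gamma p+\theta/(8p)$. As $\theta\to0$, the loss relative to [2] at the same $t$ tends to the factor $1/\max\{\gamma,p\}$, which can be arbitrarily large.

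**Remark 2.** The converse imposes no decoding deadline. Our scheme decodes over many blocks, whereas that of [2] decodes after each block. Still, delivering the files in $\nu$ consecutive segments gives a decoding latency factor, as defined in [2], of $(\nu+1)/(2\nu)$. This tends to the value $1/2$ obtained there.

## V. Comparison to Baseline Schemes

Now let the channel be arbitrary, with finite alphabets $\mathcal X$ and $\mathcal Y$ and a finite set $\mathcal S$ of link states. It need not be degraded. Assume that $C_0=\max I(X;Y|S)$, taken over inputs independent of the link state $S$, is positive. By coding across blocks, a common message can be sent to all receivers at any rate below $C_0$.

### A. Announcing All States

Let $R_{\rm all}(m)$ be the best rate when every receiver knows all states for free, as in [2]. Run any such scheme for $B$ blocks, and then send $\mathbf S^B$ as a common message. This lengthens the transmission by the factor $1+K\ln|\mathcal S|/(TC_0)$.

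### B. State-Blind Coded Caching

Let $R_{\rm link}(m)$ be the best rate over an error-free shared link of capacity $C_0$, with the same $K$ and $D$, distinct demands and arbitrary placement. A transmitter that ignores the state achieves this rate.

Although $R_{\rm link}$ is not known in general, we can show that this baseline is nearly optimal for short coherence times. Put

$$\delta=\sqrt{\frac{T\ln|\mathcal X|}{2K}},\qquad\varepsilon=H_{\rm b}(\delta)+\delta\ln(|\mathcal S||\mathcal Y|),\tag{11}$$

and assume $\delta\le1/2$. Take codes that achieve $(R,m)$, and fix distinct demands. The link states are independent of each other and of $W$, so

$$\sum_kI(S_k^B;W,X^B)\le I(\mathbf S^B;X^B|W)\le n\ln|\mathcal X|.$$

Marton's inequality [14] states that any law $Q$ on $\mathcal S^B$ can be coupled with a product law $Q_0$ so that the expected fraction of differing coordinates is at most $\sqrt{D_{\rm KL}(Q\|Q_0)/(2B)}$. Apply it to the conditional law of $S_k^B$ given $(W,X^B)$. We obtain an i.i.d. state sequence $\tilde S^B$ that is independent of $(W,X^B)$. By Jensen's inequality, the expected fraction of blocks with $\tilde S_b\ne S_{k,b}$, averaged over $k$, is at most $\delta$.

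Let $G_b=Z_{k,b}$ when the two states agree. Otherwise let $G_b$ consist of $\tilde S_b$ and a fresh channel output for input $X_b$ in that state. The law of $(W,G^B)$ does not depend on $k$, and $I(W;G^B)\le nC_0$. Moreover,

$$H(W_{d_k}|V_k,G^B)\le H(W_{d_k}|V_k,Z_k^B)+\sum_bH(Z_{k,b}|G_b).$$

Applying Fano's inequality to each term and using concavity of $H_{\rm b}$ gives

$$\frac1K\sum_kH(W_{d_k}|V_k,G^B)\le n\varepsilon+o(n).\tag{12}$$

We turn this into a code for the link. Fix $\eta>0$ and a large $n$. Take $K!\,D!$ independent copies of the system, one for each relabeling of the receivers and the files. Each receiver then plays every role under every distinct demand vector equally often. So (12) holds for each receiver individually in the combined system, whose blocklength is $n'=K!\,D!\,n$.

Now take $N\to\infty$ independent copies of the combined system. By the covering lemma [12], the transmitter can use $Nn'(C_0+\eta)$ nats to describe a $G$-sequence that is jointly typical with the library, with high probability. At most $e^{Nn'(\varepsilon+\eta)}$ values of a demanded file are jointly typical with this sequence and the receiver's cache. Add to each cache a random hash of every file, of $Nn'(\varepsilon+2\eta)$ nats. With high probability the hash identifies the correct value.

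Thus rate $R$ is achievable with cache size $m+\varepsilon+2\eta$ over a link of capacity $C_0+\eta$. These three quantities can be scaled by a common factor, so letting $\eta\to0$ gives $R\le R_{\rm link}(m+\varepsilon)$. The same scaling gives $R_{\rm link}(m+\varepsilon)\le(1+\varepsilon/m)R_{\rm link}(m)$. This proves the following.

**Theorem 2.** For every finite-alphabet channel with $C_0>0$, all $D\ge K$ and $m>0$, and distinct demands,

$$\Big(1+\frac{K\ln|\mathcal S|}{TC_0}\Big)^{-1}R_{\rm all}(m)\le R^*(m)\le R_{\rm all}(m).$$

If $\delta\le1/2$ in (11), then also

$$R_{\rm link}(m)\le R^*(m)\le R_{\rm link}(m+\varepsilon)\le(1+\varepsilon/m)R_{\rm link}(m).$$

For a fixed channel and fixed $m$, it follows that $R^*/R_{\rm all}\to1$ when $T/K\to\infty$, and $R^*/R_{\rm link}\to1$ when $T/K\to0$.

Table I shows the transition between the two baselines as given by Theorem 1.

| $T/K$ | $\to0$ (state-blind) | $1/4$ | $1$ | $4$ | $16$ | $\to\infty$ (rate of [2]) |
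|---|---|---|---|---|---|---|
| $\lim r_t$ in bits per use | 0.25 | 0.27 | 0.31 | 0.39 | 0.47 | 0.50 |

*Table I: Optimal delivered rate on the binary on–off channel with $p=\gamma=1/2$.*

## VI. Gaussian Fading Channels

Let $Y_{k,b}$ equal $h_{k,b}X_b$ plus unit-variance complex Gaussian noise, under an expected average power constraint $P$. The link states $h_{k,b}$ are i.i.d. standard complex Gaussian, so the gains $g=|h|^2$ are unit exponentials. Here $C_0=\mathbb E\ln(1+Pg)$.

Use the placement with parameter $t$, and let $K\to\infty$ with $\ell/K\to\gamma\in(0,1)$ and $T/\ell\to\tau\in(0,\infty)$. Put

$$\beta=\min\{\tau,\ln(1/\gamma)\},\qquad\Lambda=\ln\big(1+P(1+\beta)\big).$$

### A. Achievable Rates

State-blind delivery gives $\liminf r_t\ge\gamma C_0$. Since $\mathbb E\ln g>-0.58$, Jensen's inequality applied to $\ln g$ gives $C_0\ge\ln(1+P)-0.58$. If $\beta<2$, this is at least $\Lambda-\ln3-0.58>\Lambda-2$.

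If $\beta\ge2$, declare a link on when $g\ge\beta$. Then $p=e^{-\beta}\ge\gamma$ and $C=\ln(1+P\beta)\ge\Lambda-\ln\frac32$. For $q=1$,

$$J_\gamma(1)=H_{\rm b}(\gamma)-pH_{\rm b}(\gamma/p)\le\gamma\ln\frac e\gamma-\gamma\ln\frac p\gamma=\gamma(1+\beta).$$

Now (2), with $\theta=\gamma\tau C$, gives $\liminf r_t\ge\gamma\big(C-(1+\beta)/\tau\big)\ge\gamma(\Lambda-2)$.

### B. Upper Bounds

Only the marginal channels matter. We may therefore let receiver $k$ observe $h_{k,b}$ and $Y_b(g_{k,b})$, where $Y_b(x)=X_b+\mathbf N_b(1/x)$ and the $\mathbf N_b$ are independent standard complex Brownian motions in $\mathbb C^T$.

For $x'<x$, the difference $Y_b(x)-Y_b(x')$ is Gaussian with variance $w=1/x'-1/x$ per coordinate. Given $X_b$ and the outputs of gain at most $x'$, the vector $Y_b(x)$ is Gaussian with variance $wx'/x$ per coordinate. Comparing differential entropies shows:

> (∗) Raising the gain in one block from $x'$ to $x$ adds at most $T\ln(x/x')$ nats of information about the files.

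For a first bound, let $G$ consist of all states and all $Y_b(x_0)$, with $x_0=1+\ln(1/\gamma)$. Fano's inequality, Lemma 1 and (∗) give

$$\limsup r_t\le\gamma\ln(1+Px_0)+\mathbb E[\ln(g/x_0)]^+\le\gamma\big(\ln(1+Px_0)+1\big).\tag{13}$$

The second bound accounts for the schedule. Fix $\eta\in(0,1)$ and $\tau'>\tau$, and define

$$\mu(x)=\max\big\{e^{-(1-\eta)x},\ \min\{1,\tau'/(\eta x)\}\big\},\qquad\mu(0)=1.$$

*Step 1: Quantization.* Fix $1<\omega<\tau'/\tau$ and a grid $0=g_0<g_1<\dots<g_L$ with $g_s=\omega g_{s-1}$ for $s\ge2$. From now on, let $S_{k,b}$ be the largest $s\le L$ with $g_{s-1}\le g_{k,b}$. Replace the receiver's observation by

$$Z_{k,b}=(S_{k,b},O_{b,S_{k,b}}),\qquad\text{where }O_{b,s}=(Y_b(g_1),\dots,Y_b(g_s)).$$

Each $h_{k,b}$ is a function of $S_{k,b}$ and of variables independent of it, namely its phase and the conditional quantile of its gain. Reveal these variables to everyone. By (∗), these changes reduce a receiver's information by at most $n\,\mathbb E[\ln(g/g_L)]^+$.

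We condition on the revealed variables. The bound (16) below is concave in the average power, so it remains valid after averaging over them.

*Step 2: The virtual receiver.* Let $\sigma_b\in\{1,\dots,L\}$ be i.i.d. and independent of everything else, with $\mathbb P[\sigma_b\ge s]=\mu_s:=\mu(g_{s-1})$. Put $G_b=(\sigma_b,O_{b,\sigma_b})$. For a fixed block $b$, define

$$\mathcal F_s=(W,\mathbf S^{b-1},\mathbf N^{b-1},G_{b+1}^B,O_{b,s}),\qquad\pi_{k,s}=\mathbb P[S_{k,b}\ge s|\mathcal F_s],\qquad\iota_s=I(\mathbf S_b;\mathcal F_s).$$

Write $f$ for conditional densities of $Y_b(g_s)$, evaluated at its realized value. Lemma 2(b) gives

$$\Delta_{k,b}\le\sum_{s\ge2}\mathbb E[(\pi_{k,s}-\mu_s)a_s]+\frac{2L}e,\qquad a_s=\ln\frac{f(\cdot|W_{d_k},E_{k,b},O_{b,s-1})}{f(\cdot|E_{k,b},O_{b,s-1})}.$$

Let $Q$ be the Gaussian density with mean $Y_b(g_{s-1})$ and variance $1/g_{s-1}-1/g_s$ per coordinate. Let $f_X=f(\cdot|X_b,O_{b,s-1})$. Further conditioning on $(W_{d_k},E_{k,b})$ does not change $f_X$, because $\mathbf N_b$ is independent of $(X_b,W_{d_k},E_{k,b})$. Then

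$$a_s=\ln\frac{f(\cdot|W_{d_k},E_{k,b},O_{b,s-1})}{f_X}+\ln\frac{f_X}Q+\ln\frac Q{f(\cdot|E_{k,b},O_{b,s-1})}.$$

Lemma 2(a) applies to the first and third terms, and to $-a_s$. The middle term equals $T\ln\omega+\chi-\chi'$, where each of $\chi$ and $\chi'$ is a sum of $T$ independent unit exponentials. Hence $\mathbb E|\chi-\chi'|\le2\sqrt T$. By (6) with $u=T\ln\omega$,

$$\Delta_{k,b}\le T\ln\omega\sum_{s\ge2}\mathbb E(\pi_{k,s}-\mu_s)^++4L\sqrt T.\tag{14}$$

*Step 3: Charging for state information.* For $y>0$, the variational formula for divergence gives

$$\pi y\le\mathrm{kl}(\pi\|p)+\ln\big(1+p(e^y-1)\big)\le\mathrm{kl}(\pi\|p)+pye^y.$$

Take $p=\mathbb P[S_{k,b}\ge s]=e^{-g_{s-1}}$ and $y=\eta g_{s-1}$, so that $pe^y\le\mu_s$. Independence of the links gives $\mathbb E\sum_k\mathrm{kl}(\pi_{k,s}\|p)\le\iota_s$. Therefore

$$\sum_k\mathbb E(\pi_{k,s}-\mu_s)^+\le\kappa_s\iota_s,\qquad\kappa_s=\frac{\mathbf 1\{\mu_s<1\}}{\eta g_{s-1}}.$$

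Let $K$ be so large that $\omega T\le\tau'\ell$. If $\mu_s<1$, summing a geometric series and using $\ln\omega\le\omega-1$ gives

$$T\ln\omega\sum_{s'\ge s}\kappa_{s'}\le\frac{\omega T}{\eta g_{s-1}}\le\ell\mu_s.$$

The left side is also at most $\ell\mu_s$ when $\mu_s=1$, since the additional terms vanish. The $\iota_s$ are nonnegative and nondecreasing, so summation by parts gives

$$T\ln\omega\sum_{s\ge2}\kappa_s\iota_s\le\ell\Big(\iota_1+\sum_{s\ge2}\mu_s(\iota_s-\iota_{s-1})\Big)=\ell\,I(\mathbf S_b;G_b^B|W,\mathbf S^{b-1}).\tag{15}$$

The equality uses the independence of $\mathbf N^{b-1}$ from $(W,\mathbf S^B,G_b^B)$.

Combining (3)–(5), (14) and (15),

$$\begin{aligned}\sum_kI(W_{d_k};Z_k^B|V_k)&\le\ell\,I(W,\mathbf S^B;G^B)+4BKL\sqrt T\\&\le\ell n\,\mathbb E\ln(1+Pg_{\sigma_1})+4BKL\sqrt T.\end{aligned}\tag{16}$$

The last step holds because $\sigma^B$ is independent of the input.

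Divide by $Kn$, and let $B\to\infty$ and then $K\to\infty$. Next let $g_1\to0$, $g_L\to\infty$ and $\omega\to1$, and finally $\tau'\to\tau$. With $\tau'=\tau$ in the definition of $\mu$, we obtain

$$\limsup r_t\le\gamma\int_0^\infty\mu(x)\frac P{1+Px}\,dx.\tag{17}$$

*Step 4: Choosing $\eta$.* For $\eta=\tau/(1+\tau)$ we have $\mu(x)=\min\{1,(1+\tau)/x\}$. The integral is then at most $\ln(1+P(1+\tau))+1$.

For $\tau<1$ and $\eta=\sqrt\tau$,

$$0\le\mu(x)-e^{-x}\le\big(e^{-(1-\eta)x}-e^{-x}\big)+\min\{1,\eta/x\}\min\{1,x\}.$$

Since $P/(1+Px)\le1/x$, the integral exceeds $C_0$ by at most $\ln\frac1{1-\eta}+\eta(2+\ln\frac1\eta)$. Together with (13) and Section VI-A, this proves the last result.

**Theorem 3.** For Rayleigh fading, let $K\to\infty$ with $D\ge K$, $t/K\to\gamma\in(0,1)$ and $T/t\to\tau\in(0,\infty)$. For every $P>0$,

$$\gamma\max\{C_0,\Lambda-2\}\le\liminf r_t\le\limsup r_t\le\gamma(\Lambda+1),$$

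where $\Lambda=\ln\big(1+P(1+\min\{\tau,\ln(1/\gamma)\})\big)$. Moreover, as $\tau\to0$,

$$\limsup r_t\le\gamma\big(C_0+O(\sqrt\tau\ln(1/\tau))\big)$$

uniformly in $P$ and $\gamma$.

**Remark 3.** When all states are known at the receivers, the scheme of [2] delivers at least $\gamma\ln(1+P\ln(1/\gamma))$ in this limit. Its rate per served receiver thus grows without bound as $\gamma\to0$. With local state knowledge and the same placement, that rate is at most $\ln(1+P(1+\tau))+1$ for every $\gamma$ and every delivery scheme.
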